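# The Folded Dice Roller: Near-Optimal Entropy with Near-Minimal Worst-Case Size for Rational Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact sampling, from fair coin flips, of a distribution $p$ given by $n$ positive integer weights with sum $m$. The Fast Loaded Dice Roller and its amplified successor use $O(n\log m)$ states and fewer than $H(p)+6$ and $H(p)+2$ expected flips, respectively. We reduce the number of states to the order of
$$S=\max\left\{\log m,\ \frac{n\log m}{\log(n\log m)}\right\},$$
which is optimal in the worst case. As $m\to\infty$, we prove that (i) $(2+o(1))S$ states suffice for fewer than $H(p)+2$ expected flips, while some inputs need $(1/2-o(1))S$ states; and (ii) if $n/\varepsilon=m^{o(1)}$, then $(1+o(1))S$ states suffice to come within $\varepsilon$ of the minimum expected number of flips, and the constant $1$ is best possible. We also give a word RAM sampler that attains the minimum exactly. It runs in $O(H(p)+1)$ expected time and stores $o(n)+O(\log m)$ bits besides the input.

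## 1 INTRODUCTION

To roll a loaded die with positive integer weights $a_1,\dots,a_n$ and total weight $m$, an algorithm reads fair bits until it can return $i$ with probability exactly $p_i=a_i/m$. Knuth and Yao (1976) determined the least possible expected number of bits, which we denote $\mathrm{OPT}(p)$. It lies in $[H(p),H(p)+2)$, where $H$ is the Shannon entropy. Their sampler is a decision tree whose size can be exponential in the length of the input (Saad et al., 2020b).

The Fast Loaded Dice Roller (FLDR) of Saad et al. (2020a) combines a finite Knuth–Yao tree with rejection. It has at most $2(n+1)\lceil\log m\rceil$ nodes and uses fewer than $H(p)+6$ flips on average. The closest later work is the Amplified Loaded Dice Roller (ALDR) of Draper and Saad (2025), which doubles the depth and uses fewer than $H(p)+2$ flips. These results leave open whether so many nodes are needed, and whether a small, fast sampler can reach $\mathrm{OPT}(p)$ itself.

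Our main result answers the first question. The Knuth–Yao theorem prescribes the level of each leaf but not its parent. We use this freedom to make many subtrees identical, and store each distinct subtree once. The table counts *states*, meaning nodes that flip a coin, with $S$ as in the abstract and $m\to\infty$.

| Sampler | States | Expected flips |
|---|---|---|
| FLDR | $\le (n+1)\lceil\log m\rceil$ | $<H(p)+6$ |
| ALDR | $\le 2(n+1)\lceil\log m\rceil$ | $<H(p)+2$ |
| Thm. 5.2(a) | $\le(1+o(1))S$ | $\le H(p)+2+o(1)$ |
| Thm. 5.2(b) | $\le(2+o(1))S$ | $<H(p)+2$ |
| Thm. 5.2(c), for $n/\varepsilon=m^{o(1)}$ | $\le(1+o(1))S$ | $\le \mathrm{OPT}(p)+\varepsilon$ |
| Any sampler, worst input | $\ge(1/2-o(1))S$ | unrestricted |
| Any sampler, worst input, $n=m^{o(1)}$ | $\ge(1-o(1))S$ | unrestricted |

The size bound improves by a factor of order $\min\{n,\log(n\log m)\}$. For $n=m^{o(1)}$, near-optimal entropy costs nothing in the leading term of the worst-case size.

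For the second question we allow integer arithmetic during sampling. Existing entropy-optimal samplers for an array of weights either store the exponentially large tree or scan the weights after each flip (Roy et al., 2013; Draper and Saad, 2025, Table I). Thm. 6.1 avoids both costs with an index of $o(n)+O(\log m)$ bits.

Zhou et al. (2012) studied our finite-state model under the name of stochastic flow networks. For $n=2$ and coprime weights they showed that $\lceil\log m\rceil$ states are necessary and sufficient. By sharing subtrees, they obtained fewer than 12 expected flips with three more states. For general $n$ they gave the bound $n(\lceil\log m\rceil-\lfloor\log n\rfloor+1)$. Saving a logarithmic factor by sharing is a classical idea in circuit synthesis (Lupanov, 1956; Nechiporuk, 1963; Pippenger, 1979) and addition chains (Pippenger, 1980), and Section 5.1 adapts those methods. Work on the amortized cost of long sequences of samples (Draper and Saad, 2026a,b; Draper et al., 2026) concerns a different problem, since each of our samples is drawn from fresh bits.

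Section 2 defines the model, and Section 3 states the lower bounds. Section 4 reviews the rejection samplers that we build on. Section 5 constructs and analyzes the folded samplers. Section 6 gives the word RAM sampler.

## 2 PRELIMINARIES

**Problem formulation.** An *input* is a list of $n\ge2$ positive integers $a_1,\dots,a_n$ with sum $m$. A sampler obtains independent fair bits by calling Flip, and must output $i$ with probability $p_i=a_i/m$. Logarithms have base 2, and $H_b$ is the binary entropy function. We write
$$\Phi(n,K)=\max\{K,\ nK/\log(nK)\},\qquad S=\Phi(n,\log m).$$

**Discrete distribution generating trees.** A *DDG tree* is a full binary tree, possibly infinite, with leaves labeled by outcomes. The sampler starts at the root, which is at level 0. It uses one flip to choose each child and returns the label of the leaf it reaches.

**Theorem 2.1** (Knuth and Yao, 1976). *Every distribution $p$ with $n\ge 2$ positive entries has a DDG tree in which the number of leaves labeled $i$ at level $d$ is $\lfloor 2^dp_i\rfloor \bmod 2$. Every such tree attains the minimum expected number of flips $\mathrm{OPT}(p)$, and $H(p)\le \mathrm{OPT}(p)<H(p)+2$.*

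We call these *KY trees*. Outcomes of probability zero are always discarded. If a KY tree has $\ell_d$ leaves and $w_d$ internal nodes at level $d$, then $w_0=1$ and $w_d=2w_{d-1}-\ell_d$. Hence
$$w_d=\sum_{i=1}^n\bigl(2^dp_i-\lfloor 2^dp_i\rfloor\bigr)<n. \tag{1}$$

The *sorted* KY tree, essentially the layout used in FLDR, has nodes $(d,x)$, where $d$ is the level and $x$ is the *position*. Its root is $(0,0)$. A node $(d,x)$ is internal if $x<w_d$, and its children are then $(d+1,2x)$ and $(d+1,2x+1)$. On each level, leaf labels increase with position. All positions are less than $2n$.

**DDG graphs.** A *DDG graph* $G$ is a finite directed multigraph with one terminal per outcome and $|G|$ other nodes, called *states*. One state is the root. Each state has a 0-edge and a 1-edge, is reachable from the root, and can reach a terminal. Let $C(G)$ be the expected number of flips in a walk from the root to a terminal. Trees with back-edges, including FLDR and ALDR, are special cases.

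To *fold* a finite DDG tree is to merge all nodes that root identical ordered, labeled subtrees. The resulting graph has one state per distinct non-leaf subtree. It behaves exactly like the tree on every bit stream.

**Example 2.2.** Every KY tree for $(15/32,15/32,2/32)$ has eight internal nodes. If $u$ is the tree with the two leaves $1$ and $2$, then $(u,(u,(u,(u,3))))$ is a KY tree that folds to five states.

## 3 COMPLEXITY OF FINITE-STATE SAMPLING

The lower bounds in this section hold however many flips the sampler uses. They are proved in Appendix A. Part (i) below follows the argument of Zhou et al. (2012), and part (iii) is a counting argument in the manner of Shannon (1949).

**Proposition 3.1.** *Let $B=\log\binom{m-1}{n-1}$.*

1. *(i) If $\gcd(a_1,\dots,a_n)=1$, every DDG graph for $p$ has at least $\log m$ states.*
2. *(ii) Every DDG graph for $p$ has at least $n-1$ states.*
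3. *(iii) For $s\ge0$, all but a $2^{-s}$ fraction of the $2^B$ inputs need more than $\dfrac{B-s}{\log(n\log m)+3}-1$ states.*

**Theorem 3.2.** *Let $\gamma=\log n/\log m$. As $m\to\infty$, uniformly in $2\le n\le m$, some input needs at least $(\max\{\gamma,1-\gamma\}-o(1))S$ states.*

**Remark 3.3.** A small graph cannot always attain $\mathrm{OPT}(p)$ exactly. Take $p=(1/m,1-1/m)$, where $m$ is prime and 2 is a primitive root modulo $m$, as in Saad et al. (2020b). An optimal tree has one internal node at each level $d$, from which outcome 1 has probability $(2^d\bmod m)/m$. These $m-1$ different values require $m-1$ states.

## 4 REJECTION SAMPLING

FLDR and ALDR are both instances of the following algorithm.

> **Algorithm 1.** Rejection sampler of depth $K\ge\lceil\log m\rceil$
>
> 1. Set $c=\lfloor 2^K/m\rfloor$, $\delta=1-cm/2^K$, and $q=(ca_1/2^K,\dots,ca_n/2^K,\delta)$.
> 2. Draw $i$ from a KY tree for $q$.
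> 3. Return $i$ if $i\le n$. Otherwise repeat Step 2.

Its graph $G$ is obtained by redirecting the edges into outcome $n+1$ to the root. The output distribution is $p$, and $C(G)=\mathrm{OPT}(q)+\delta C(G)$. Since $H(q)=(1-\delta)H(p)+H_b(\delta)$, Thm. 2.1 gives
$$C(G)=\frac{\mathrm{OPT}(q)}{1-\delta}<H(p)+\frac{2+H_b(\delta)}{1-\delta}. \tag{2}$$

**Smallest depth.** FLDR takes $K=\lceil\log m\rceil$. Then $\delta<1/2$, and Eq. (2) gives $C(G)<H(p)+6$.

**Amplified depth.** ALDR takes a larger $K$, so that $\delta<m/2^K$ is small. We use the following sharper bound only in Thm. 5.2(b).

**Theorem 4.1** (Draper and Saad, 2025, Thm. 6). *For coprime weights and $K\ge2\lceil\log m\rceil$, Alg. 1 uses fewer than $H(p)+2$ flips on average.*

By the equality in Eq. (2), the cost is the same for every choice of KY tree, folded or not.

## 5 FOLDED DICE ROLLER

The *Folded Dice Roller* is Alg. 1 with Step 2 carried out on the folded tree given by the next theorem.

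**Theorem 5.1.** *Let $q$ be a distribution with $n\ge2$ positive entries, all multiples of $2^{-K}$. As $K\to\infty$, uniformly in $n$ and $q$, some KY tree for $q$ folds to at most $(1+o(1))\Phi(n,K)$ states.*

To approach $\mathrm{OPT}(p)$, we first sample the leading binary digits of $p$ exactly, and use rejection only for the remainder.

> **Algorithm 2.** Two-stage Folded Dice Roller with tolerance $\varepsilon$
>
> 1. Set $D=\lceil\log(n(\log n+6)/\varepsilon)\rceil$. Write $2^Da_i=t_im+r_i$ with $0\le r_i<m$, and set $w=2^D-\sum_it_i$, so that $\sum_i r_i=wm$.
> 2. Draw $i$ from a folded KY tree for $(t_1,\dots,t_n,w)/2^D$. Return $i$ if $i\le n$.
> 3. Otherwise run the Folded Dice Roller of depth $\lceil\log(wm)\rceil$ on the weights $r_i$.

**Theorem 5.2.** *As $m\to\infty$, uniformly over $2\le n\le m$, all inputs, and $0<\varepsilon\le1$, there are DDG graphs $G_a,G_b,G_c$ with output distribution $p$ such that*

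- *(a) $|G_a|\le(1+o(1))S$ and $C(G_a)\le H(p)+2+o(1)$;*
- *(b) $|G_b|\le(2+o(1))S$ and $C(G_b)<H(p)+2$;*
- *(c) $|G_c|\le(1+o(1))\dfrac{\log(mn^2/\varepsilon)}{\log m}\,S$ and $C(G_c)\le \mathrm{OPT}(p)+\varepsilon$.*

*Proof.* Put $k=\log m$. We first show that, for any $K\ge1$, a distribution with at most $n+1$ positive entries and denominator $2^K$ has a KY tree that folds to at most
$$(1+o(1))(K/k)S+o(S) \tag{3}$$
states. If $K\le\frac12\log k$, the unfolded tree has at most $\sqrt k=o(S)$ states. If $K\le k/\log^2(nk)$, it has at most $nK=o(S)$ states by Eq. (1). Otherwise $K\to\infty$ and $\log(nK)\ge(1-o(1))\log(nk)$. Then Eq. (3) follows from Thm. 5.1, because $\Phi$ is nondecreasing in $n$ and $\Phi(n+1,K)\le\Phi(n,K)+K/\log K$.

For (a), use depth $K=\lceil k+\sqrt k\rceil$. Then $\delta<2^{-\sqrt k}$, so Eqs. (2) and (3) give the claim. For (b), set $K=2\lceil k\rceil$, divide the weights by their gcd, and apply Thm. 4.1 and Eq. (3).

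For (c), Alg. 2 returns $i$ with probability $2^{-D}(t_i+r_i/m)=p_i$. Cut a KY tree for $p$ at level $D$, and turn its $w$ internal nodes on that level into leaves labeled $n+1$. This samples the distribution of Step 2 at cost at most $\mathrm{OPT}(p)$, so the optimal tree used in Step 2 costs no more. Step 3 is reached with probability $w2^{-D}<n2^{-D}$, and costs less than $\log n+6$ by Eq. (2). It therefore adds at most $\varepsilon$. The two depths sum to at most $\log(mn^2/\varepsilon)+o(k)$, and applying Eq. (3) to each stage bounds the size. ∎

Together with Thm. 3.2, this determines the worst-case size.

**Corollary 5.3.** *Let $m\to\infty$ with $0<\varepsilon\le1$ and $n/\varepsilon=m^{o(1)}$. The number of states needed for the worst input is $(1+o(1))S$, whether or not the graph is required to satisfy $C(G)\le\mathrm{OPT}(p)+\varepsilon$.*

A graph with $O(S)$ states can be stored as a pointer table of $O(S\log(n\log m))$ bits and sampled with one lookup per flip. For $n\ge\log\log m$ this is $O(n\log m)$ bits, compared with $O(n\log m\log n)$ for FLDR and ALDR.

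It remains to prove Thm. 5.1. For the rest of this section, put $Z=nK$ and $L=\log Z$, and assume that $K$ is large. We treat $\log n\ge\sqrt L$ and $\log n<\sqrt L$ separately.

### 5.1 Many Outcomes

Let $\Lambda$ be the set of pairs $(i,d)$ such that a KY tree for $q$ has a leaf labeled $i$ at level $d$. A *rectangle* is a nonempty product $I\times J$ of a label set and a level set.

**Lemma 5.4.** *Suppose that $\Lambda$ is partitioned into $R$ rectangles $I\times J$, each with $|I|$ a power of two. Let $\mathcal I$ and $\mathcal J$ be the families of distinct label sets and level sets that occur. Then some KY tree for $q$ folds to at most*
$$R+\sum_{I\in\mathcal I}(|I|-1)+(1+\log n)^2\sum_{J\in\mathcal J}|J|$$
*states.*

*Proof.* For each $I\in\mathcal I$, fix a perfect binary tree $U_I$ whose leaves are labeled by $I$. It has $|I|-1$ internal nodes.

Fix $J$ and $s$, and consider the rectangles $I\times J$ with $|I|=2^s$. Their label sets are disjoint, so there are at most $n$ of them. Split them into at most $1+\log n$ groups whose sizes are powers of two. For a group of size $2^u$, join its trees $U_I$ into a perfect tree $V$ of height $y_V=s+u$, using $2^u-1$ new nodes. Over all $J$ and $s$, this uses fewer than $R$ new nodes.

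We want a copy of $V$ rooted at level $d-y_V$ for each $d$ in its level set $J$. These copies have exactly the leaves $\Lambda$, so
$$\sum_{(V,d)}2^{-(d-y_V)}=\sum_{(i,d)\in\Lambda}2^{-d}=1.$$
By Kraft's theorem, there is a full binary tree with one leaf at level $d-y_V$ for each pair $(V,d)$. Attaching the trees $V$ at these leaves gives a KY tree. Each $J$ has at most $(1+\log n)^2$ groups, so the last term of the bound covers the internal nodes of the upper tree. ∎

We build the partition from the blocks of Lupanov (1956), followed by repeated pairing of rows and columns in the manner of Pippenger (1979).

*Proof of Thm. 5.1 when $\log n\ge\sqrt L$.* Cut the levels $1,\dots,K$ into consecutive blocks of length $b$, the last possibly shorter. For each label $i$ and each block, the corresponding elements of $\Lambda$, if any, form a rectangle $\{i\}\times J$. The first block gives at most $2^b$ rectangles, because each has probability at least $2^{-b}$. There are at most $K/b$ other blocks. This initial partition thus has
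$$R_0\le Z/b+2^b$$
rectangles, at most $n$ label sets, and at most $K2^b$ level sets.

*Case 1: $K\le L^6$.* Take $b=\lfloor\log(n/L^6)\rfloor=(1-o(1))L$. Then $K2^b\le Z/L^6$, and Lemma 5.4 gives $(1+o(1))Z/L$ states.

*Case 2: $K>L^6$.* Take
$$t=\left\lceil\tfrac23\log L\right\rceil,\qquad g=\left\lfloor\frac{L-12\log L}{2^t+2}\right\rfloor,\qquad b=g-\lceil2\log L\rceil.$$
Then $g=\Theta(L^{1/3})$ and $(1-o(1))L\le2^tb\le L$. The integers $\lfloor\log(K/L^6)/g\rfloor$ and $\lfloor\log(n/L^6)/g\rfloor$ have sum at least $2^t$. The first is nonnegative, and the second is positive because $\log n\ge\sqrt L$. We can therefore choose integers $\alpha,\beta\ge0$ with
$$\alpha+\beta=2^t-1,\qquad 2^{g\alpha}\le K/L^6,\qquad 2^{g(\beta+1)}\le n/L^6. \tag{4}$$

Declare all initial rectangles *active*, and perform rounds $s=0,\dots,t-1$ with $\Gamma_s=2^{g2^s}$. Exactly one of $\alpha$ and $\beta$ has the term $2^s$ in its binary expansion.

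If it is $\alpha$, divide the distinct active label sets into classes of size $\Gamma_s$, the last possibly smaller. For each level set $J$ and each class, pair up the active rectangles $I\times J$ with $I$ in that class. Replace each pair by its union, which stays active. If one rectangle is left over, make it inactive. If it is $\beta$, do the same with labels and levels exchanged.

At every stage, the active and inactive rectangles partition $\Lambda$. All active label sets have the same size, which is a power of two. Every label set and level set has size at most $2^tb\le L$.

Let $X_0=n$ and $Y_0=K2^b$. In round $s$, multiply the first number by $\Gamma_s$ if label sets are paired, and the second otherwise. The resulting numbers $X_s$ and $Y_s$ bound the numbers of active label sets and level sets after $s$ rounds. By Eq. (4) and the choice of $b$,
$$X_s,\,Y_s\le Z/L^6,\qquad X_sY_s=Z\,2^{b-g}\,2^{g2^s}\le 2^{g2^s}Z/L^2.$$
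So round $s$ makes at most $X_sY_s/\Gamma_s+\max\{X_s,Y_s\}\le2Z/L^2$ rectangles inactive. It also reduces the number of active rectangles by at least half. The final partition has
$$R\le R_0/2^t+2tZ/L^2=(1+o(1))Z/L$$
rectangles, and $|\mathcal I|,|\mathcal J|\le(t+1)Z/L^6$. The other two terms in Lemma 5.4 are $O(tZ/L^3)=o(Z/L)$. ∎

### 5.2 Few Outcomes

For small $n$, we share subtrees between distant levels. We rearrange the sorted tree into a narrow trunk with side branches, almost all of which can be described in fewer than $\log K$ bits. Only $o(K)$ of those branches can then be different.

*Proof of Thm. 5.1 when $\log n<\sqrt L$.* Put $W=\log K$, so that $W=(1-o(1))L$ and $\log n\le2\sqrt W$. Fix $0<\eta<1/4$. Then fix an integer $h\ge14/\eta$ so large that $\theta=7(\log h)/h$ satisfies
$$\theta\le\eta,\qquad \exp\bigl(-2\eta^2/(h\theta^2)\bigr)\le h^{-2}. \tag{5}$$
Set
$$\rho=\max\left\{1,\frac{n}{(1-4\eta)W}\right\},\qquad X=\lceil h\rho\rceil,\qquad z_d=\lfloor\rho(d+1)\rfloor-\lfloor\rho d\rfloor.$$
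Each $z_d$ is $\lfloor\rho\rfloor$ or $\lceil\rho\rceil$, so $\rho/2\le z_d\le2z_{d-1}\le X$. We will construct a KY tree with at most
$$\rho K+O(\rho K/h)+o(K) \tag{6}$$
distinct non-leaf subtrees, where the $O$-constant is absolute. This suffices, because $\rho K\le(1+o(1))\Phi(n,K)/(1-4\eta)$ and $\eta$ is arbitrary.

*Step 1: Outer subtrees.* Start with the sorted tree. Call an internal node $(d,x)$ a *core node* if $x<X$, and a *trunk node* if $x<z_d$. There are at most $\sum_{d<K}z_d\le\rho K$ trunk nodes.

A subtree rooted at a position in $[2^jX,2^{j+1}X)$, with $j\ge0$, is an *outer subtree of rank $j$*. Those of rank 0 are *atoms*. Outer subtrees of the same rank are disjoint. One of rank $j$ and height $y$ contains a position at least $2^{j+y}X$. Hence its number of leaves is at most
$$2^y<2^{1-j}n/X\le2^{1-j}W/h. \tag{7}$$

For an outer subtree $v$, let $c_d(v)$ count its leaves at level $d$. Let $\sigma_d(v)$ be the size of the shortest integer interval containing their labels, or 0 if there are none. Define the *span* and *weight* of $v$ by
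$$\sigma(v)=\sum_d\sigma_d(v),\qquad \omega(v)=\sum_d\log\binom{\sigma_d(v)}{c_d(v)}.$$
Because the tree is sorted, disjoint subtrees have disjoint label intervals at each level. We will also use the inequality $\prod_i\binom{\sigma_i}{c_i}\le\binom{\sum_i\sigma_i}{\sum_ic_i}$.

Call a rank-$j$ subtree *scattered* if $\sigma(v)>2^jh^2W$. The spans in each rank sum to at most $nK\le\rho KW$, so at most $2\rho K/h^2$ subtrees are scattered. Suppose that $v$ is not scattered and has $c$ leaves. The function $c\log(e\Sigma/c)$ increases in $c$ for $c\le\Sigma$, so Eq. (7) gives
$$\omega(v)\le\log\binom{\sigma(v)}{c}\le c\log\frac{e2^jh^2W}{c}\le\frac{2^{1-j}W}{h}\log\frac{e4^jh^3}{2}\le\theta W. \tag{8}$$

*Step 2: The weight of nearby atoms.* We claim that the atoms rooted at any $h$ consecutive levels $d,\dots,d+h-1$ have total weight at most $(h+14)n$.

Put $\mu=\log(2n/X)$. By Eq. (7), their leaves lie at levels $d+s$ with $0\le s<h-1+\mu$. At level $d+s$ their positions are less than $2^{s+1}X$, so they have $c\le4n2^{s-\mu}$ leaves there. Since $H_b(x)\le2\sqrt x$, that level contributes at most
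$$\log\binom nc\le nH_b(c/n)\le\min\{n,\ 4n2^{(s-\mu)/2}\}.$$
The terms with $s\le\mu$ sum to at most $4n/(1-2^{-1/2})<14n$. There are at most $h$ other terms, which proves the claim.

*Step 3: Rewiring.* Call level $d$ *wide* if $w_d\ge X$. A *run* is a maximal interval of wide levels, and it is *long* if it has at least $h^3$ levels.

Suppose that levels $d-1$ and $d$ lie in a long run. The children of the $X$ core nodes at level $d-1$ are the $X$ core nodes and the $X$ atoms at level $d$. With $z=z_{d-1}$, give $(d-1,x)$ the following children instead:

- the core nodes $(d,2x)$ and $(d,2x+1)$, if $x<z$;
- the core node $(d,x+z)$ and one atom, if $z\le x<X-z$;
- two atoms, if $X-z\le x<X$.

This uses each core node of level $d$ once and leaves exactly $X$ slots for atoms. Fill the slots by a uniformly random bijection, independently for each $d$. No leaf changes level, so the result is a KY tree. The outer subtrees are unchanged.

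Call a level *marginal* if it is within distance $h$ of the first or last level of a long run. There are at most $K/h^3$ long runs, so marginal levels contain at most $X(4h+2)K/h^3=O(\rho K/h)$ core nodes. The next two steps treat the non-trunk core nodes $(d,x)$ on levels that are not marginal.

*Step 4: Nodes inside long runs.* Suppose that $d$ lies in a long run. Then so do $d,\dots,d+h$. Since $2z_{d'}\ge z_{d'+1}$ for every $d'$, the core child of a rewired non-trunk node is again a non-trunk node. The subtree at $(d,x)$ is therefore a *chain*: a path of core nodes, each with one atom as a child, ending in a node with two atoms.

Along this path, the position increases by $z_d,z_{d+1},\dots$. After $h$ steps it would exceed $x+h\rho-1\ge h\rho$, and so would be at least $X$. Thus the chain has at most $h$ core nodes and $h+1$ atoms. Its slots do not depend on the random bijections.

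Count scattered atoms as having weight zero for the moment, and set aside one of the last two atoms. The other atoms come from different levels, so they are independent, and each is uniform among the $X$ atoms of its level. Their weights lie in $[0,\theta W]$ by Eq. (8). By Step 2, their expected total weight is at most
$$(h+14)n/X\le(1+14/h)(1-4\eta)W\le(1-3\eta)W.$$
By Hoeffding's inequality and Eq. (5), this total exceeds $(1-2\eta)W$ with probability at most $h^{-2}$. Fix bijections for which this happens to at most $XK/h^2=O(\rho K/h)$ chains.

Each atom lies in at most $h$ chains, so $O(\rho K/h)$ chains contain a scattered atom. In every other chain, the atoms, including the one set aside, have total weight at most $(1-\eta)W$. Call these chains *light*. We also call unscattered outer subtrees light, since they satisfy the same weight bound.

*Step 5: Nodes outside long runs.* Suppose that $d$ lies in no long run. As $d$ is not marginal, none of $d,\dots,d+h$ does. In the sorted tree, a descendant of $(d,x)$ at level $d+s$ with $s\ge h$ has position at least $2^{h-1}\rho\ge X$. If this descendant is internal, then all the levels $d+h,\dots,d+s$ are wide. Their run contains $d+h$ and so is not long, which gives $s<h+h^3$.

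Hence no node of this subtree was rewired, and its height is at most $h+h^3$. Since $h$ is fixed, there are only $n^{O_h(1)}=o(K)$ labeled trees of such height.

*Step 6: Counting light subtrees.* The *header* of an outer subtree records, for each depth below its root, the number of leaves and their least and greatest labels. It determines the weight. It also determines the shape, because internal nodes precede leaves at each depth. By Eq. (7) there are at most $(n+1)^{3(1+\log W)}$ headers, and a header of weight $\omega$ fits at most $2^\omega$ labeled subtrees.

A light subtree is determined by a list of at most $h+1$ outer subtrees of total weight at most $(1-\eta)W$. Since $\log n\le2\sqrt W$, the number of distinct light subtrees is at most
$$(h+1)(n+1)^{3(h+1)(1+\log W)}\,2^{(1-\eta)W}=K^{1-\eta+o(1)}=o(K).$$

Apart from the trunk nodes and the $O(\rho K/h)$ exceptions in Steps 1, 3 and 4, every internal node roots either a light subtree or a subtree from Step 5. This proves Eq. (6). ∎

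## 6 ENTROPY-OPTIMAL SAMPLING IN THE WORD RAM

The obstruction in Remark 3.3 disappears if the sampler can do arithmetic. In this section, operations on $O(\log m)$-bit integers, including multiplication and division, take unit time. The weights are held in a read-only array. We combine lazy traversal of the KY tree (Roy et al., 2013) with the two-level counters of Jacobson (1989), and store fewer counters on levels that are rarely reached.

**Theorem 6.1.** *In this model, an index of $O(n(\log\log n)^2/\log n+\log m)$ bits can be built in $O(n\log n)$ time with the following property. Given the weights and the index, a sampler with $O(\log m)$ bits of working memory generates $p$ using exactly $\mathrm{OPT}(p)$ expected flips and $O(H(p)+1)$ expected time.*

Let $\mathrm{select}_d(j)$ be the $j$th smallest leaf label at level $d$. The sampler walks down the sorted KY tree for $p$.

> **Algorithm 3.** Indexed entropy-optimal sampler
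>
> 1. Set $x\gets0$ and $w\gets1$.
> 2. For $d=1,2,\dots$: set $x\gets2x+\mathrm{Flip}()$ and $w\gets2w-\ell_d$. If $x\ge w$, return $\mathrm{select}_d(x-w+1)$.

*Proof.* The output distribution and the number of flips follow from Thm. 2.1. At level $d$, maintain $u=2^{d-1}\bmod m$. Label $i$ occurs at this level exactly when $2(ua_i\bmod m)\ge m$, which can be tested in constant time. So a scan computes $\ell_d$ or $\mathrm{select}_d$ in $O(n)$ time. This settles the case of bounded $n$.

For large $n$, put $\lambda=\lceil\log n\rceil$. The index holds $m$, the counts $\ell_d$ for $d\le2\lambda$, and the following packed tables. The counts and table offsets take $O(\lambda^2)$ bits.

1. For levels with $2^d\le n/\lambda^2$, store the sorted lists of labels. Each leaf there has probability at least $\lambda^2/n$, so the lists take $O(n/\lambda)$ bits in total. Selection takes constant time.
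2. For the other levels $d\le2\lambda$, store the number of leaves with label at most $i$, for every multiple $i$ of $\lambda^3$. This takes $O(n/\lambda)$ bits in total. Selection takes $O(\lambda^3)$ time, by binary search and a scan of $\lambda^3$ labels.
3. For the $O(\log\lambda)$ levels with $n/\lambda^2<2^d\le n\lambda^3$, also store this count at every multiple of $\lambda$, relative to the preceding multiple of $\lambda^3$. Each entry needs $O(\log\lambda)$ bits, for a total of $O(n(\log\lambda)^2/\lambda)$. Selection then takes $O(\lambda)=O(d)$ time.

Beyond level $2\lambda$ we use scans. These need $u$ but not $d$, so the level counter can stop at $2\lambda+1$, and $O(\log m)$ bits of working memory suffice. The index is built by $2\lambda$ scans.

By Eq. (1), level $d$ is reached with probability less than $2n2^{-d}$. A selection costing $O(\lambda^3)$ is needed only when $2^d>n\lambda^3$, which has probability less than $2/\lambda^3$. The scans beyond level $2\lambda$ have expected cost $O(\sum_{d>2\lambda}n^22^{-d})=O(1)$. All other work is proportional to the number of flips, whose mean is less than $H(p)+2$. ∎

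## 7 CONCLUSION

Rearranging and folding Knuth–Yao trees gives exact samplers that use fewer than $H(p)+2$ expected flips and have the smallest possible order of worst-case size. When $n/\varepsilon=m^{o(1)}$, the optimal leading constant is attained within $\varepsilon$ flips of $\mathrm{OPT}(p)$. With word arithmetic, $\mathrm{OPT}(p)$ itself is attained in little more space than the input.

The size bounds are asymptotic and their error terms decay slowly. We have not measured performance in practice. Two questions remain open: the leading constant when $n$ is a fixed power of $m$, which our bounds determine within a factor of two, and whether the strict bound $H(p)+2$ can be met with $(1+o(1))S$ states.

## References

- T. L. Draper, D. G. Harris, and F. A. Saad (2026). Online random sampling with real probabilities. arXiv:2607.13828.
- T. L. Draper and F. A. Saad (2025). Efficient rejection sampling in the entropy-optimal range. arXiv:2504.04267.
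- T. L. Draper and F. A. Saad (2026a). Efficient online random sampling via randomness recycling. *SODA*, 2473–2511.
- T. L. Draper and F. A. Saad (2026b). Space–entropy lower bounds for random sampling. arXiv:2607.14503.
- G. Jacobson (1989). Space-efficient static trees and graphs. *FOCS*.
- D. E. Knuth and A. C. Yao (1976). The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*. Academic Press.
- O. B. Lupanov (1956). On rectifier and switching-and-rectifier circuits. *Doklady Akademii Nauk SSSR* 111.
- E. I. Nechiporuk (1963). Rectifier networks. *Soviet Physics Doklady* 8.
- N. Pippenger (1979). The minimum number of edges in graphs with prescribed paths. *Mathematical Systems Theory* 12.
- N. Pippenger (1980). On the evaluation of powers and monomials. *SIAM Journal on Computing* 9, 230–250.
- S. S. Roy, F. Vercauteren, and I. Verbauwhede (2013). High precision discrete Gaussian sampling on FPGAs. *Selected Areas in Cryptography*.
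- F. A. Saad, C. E. Freer, M. C. Rinard, and V. K. Mansinghka (2020a). The Fast Loaded Dice Roller: A near-optimal exact sampler for discrete probability distributions. *AISTATS*. arXiv:2003.03830.
- F. A. Saad, C. E. Freer, M. C. Rinard, and V. K. Mansinghka (2020b). Optimal approximate sampling from discrete probability distributions. *POPL*. arXiv:2001.04555.
- C. E. Shannon (1949). The synthesis of two-terminal switching circuits. *Bell System Technical Journal* 28.
- H. Zhou, H.-L. Chen, and J. Bruck (2012). Synthesis of stochastic flow networks. arXiv:1209.0724.

## A PROOFS

*Proof of Prop. 3.1.* Consider a graph with $N$ states.

(i) Let the $N\times N$ matrix $A$ count the edges between states. Every state can reach a terminal, so $A/2$ has spectral radius less than 1. Hence the integer
$$\Delta=\det(2I-A)=2^N\exp\Bigl(-\sum_{j\ge1}\operatorname{tr}\bigl((A/2)^j\bigr)/j\Bigr)$$
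lies in $(0,2^N]$. The probabilities of reaching terminal $i$ from the states solve $(2I-A)y=b$ for an integer vector $b$. By Cramer's rule, $\Delta a_i/m$ is an integer for every $i$. Since the weights are coprime, $m$ divides $\Delta$, and so $m\le2^N$.

(ii) Each of the $n$ terminals and $N-1$ non-root states is entered by one of the $2N$ edges. Thus $N\ge n-1$.

(iii) Choose a spanning tree of the states, directed away from the root. It is a binary tree on $N$ nodes, so it has one of at most $4^N$ shapes. This shape and the targets of the other $N+1$ edges determine the graph up to isomorphism. Summing over sizes, there are at most $(4(N+n))^{N+1}$ graphs with at most $N$ states.

Suppose that $N+1\le(B-s)/(\log(n\log m)+3)$. Then $N\le B\le n\log m$, so $4(N+n)\le8n\log m$, and there are at most $2^{B-s}$ such graphs. Different inputs with the same $n$ and $m$ have different distributions, which proves the claim. ∎

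*Proof of Thm. 3.2.* If $n\le\log(n\log m)$, then $S=\log m$. By Prop. 3.1(i), any input with $a_1=1$ needs $S$ states.

Otherwise $n\to\infty$ and $S=n\log m/\log(n\log m)$. Prop. 3.1(ii) gives the lower bound $n-1\ge\gamma S-1$. Also $B\ge(n-1)\log(m/n)=(n-1)(1-\gamma)\log m$, so Prop. 3.1(iii) with $s=1$ gives an input that needs $(1-\gamma-o(1))S$ states. ∎
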